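\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}

\def\R{\mathbb{R}}
\def\baru{\bar{u}}
\def\cB{\mathcal{B}}
\def\cM{\mathcal{M}}
\def\cN{\mathcal{N}}
\def\cU{\mathcal{U}}
\def\one{\mathbf{1}}

\title{Backpropagation keeps the perceptron theorem\\ for one nonlinear layer and loses it for two}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies whether the perceptron convergence theorem extends to online backpropagation, where every layer is trained and an adversary presents linearly separable examples of margin $\gamma$. The answer depends on the architecture:
(i) a leaky ReLU network with one hidden layer, trained with small steps, makes finitely many mistakes as soon as one neuron starts with more outgoing than incoming weight;
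(ii) so does a linear network of any depth, started in an explicit open cone;
(iii) with two or more leaky ReLU hidden layers, the theorem fails from almost every initialization.
In (i) and (ii), the bound does not involve the width or the dimension, and for mistake-driven updates it has the optimal order $1/\gamma^2$. In (iii), at some positive margin and for all small step sizes, an adversary forces a mistake in all but finitely many rounds. This is proved for the hinge and logistic losses, with nonincreasing hidden widths of at least three and below the input dimension. In that setting the condition in (i) is also necessary, up to a null set.
\end{abstract}

\section{Introduction}

On examples with margin $\gamma$, the perceptron makes at most $1/\gamma^2$ mistakes, whatever their number, order, or dimension \citep{novikoff}. \citet{minsky} asked whether multilayer machines have a comparable theorem. The most basic form of the question keeps the data linearly separable and changes only the learner: if the perceptron is replaced by a fixed network trained by backpropagation, do the mistakes still stop? \citet{brutzkus} showed that they do for a two-layer leaky ReLU network whose output layer is frozen.

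This paper answers the question when all layers are trained.
\begin{itemize}
\item With one hidden layer of leaky ReLUs, the theorem holds at every margin if some neuron starts with an outgoing weight $a_j$ and incoming weights $w_j$ satisfying $|a_j|>\|w_j\|$. If no neuron does, it can fail.
\item For linear networks of any depth, the theorem holds under a spectral condition on the initialization. The condition involves neither the data nor the scale of the weights. Here and in the previous case, mistake-driven updates give $O(1/\gamma^2)$ mistakes.
\item With two or more hidden layers of leaky ReLUs, under Assumption~\ref{ass:deep} on the widths and the loss, the theorem fails outside a null set of initializations. Thus no initialization scheme with a density can restore it.
\end{itemize}

The method comes from the analysis of deep linear networks by \citet{jt}. Training nearly conserves certain differences between adjacent layers, whatever the examples are, and these differences force large layers to align. In the first two cases, they give a fixed direction in the first hidden layer along which the output always increases. The first layer then makes progress on every mistake, as a perceptron does. In the third case, we show that the conservation laws are locally the \emph{only} constraint on the adversary, and that they are too weak to protect any such direction.

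Sections~\ref{sec:related} and~\ref{sec:notation} cover earlier work and the setting. Section~\ref{sec:pos} gives the mistake bounds, Section~\ref{sec:neg} gives the impossibility results, and Section~\ref{sec:future} lists what remains open. Complete proofs are in the appendices.

\subsection{Related work}\label{sec:related}

\citet{brady} showed that least-squares training can fail on separable data, and \citet{sontag} repaired this by changing the loss, for networks with no hidden layer. \citet{gori} gave a convergence theorem for online training of sigmoidal networks with one hidden layer on a fixed separable sample. The closest mistake bound is that of \citet{brutzkus}, which has order $1/\gamma^2$ at every width; \citet{frei} extend the approach to label noise. Both freeze the output layer. Analyses of stochastic gradient descent which train all layers \citep{caogu,telgarsky} use independent examples and a width that grows as the margin shrinks. They are compatible with Section~\ref{sec:neg}, where the network is fixed before the margin. \citet{jt} and \citet{lyu} treat all layers at fixed width, but for full-batch methods, which decrease one fixed risk. An adversarial sequence offers no such quantity. \citet{daniely} study optimal mistake bounds for classes of networks, without restricting the learner to backpropagation. We know of no earlier margin-based mistake bound for backpropagation through all layers at arbitrary width, and of no failure result valid for almost every initialization.

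Several tools are borrowed. The conservation laws are due to \citet{arora} and \citet{du}. Lemma~\ref{lem:align} adapts the alignment argument of \citet{jt}, and we follow them in controlling discretization by the sum of squared steps. \citet{min} use spectra of the conserved matrices to obtain full-batch rates. The fact that $|a_j|>\|w_j\|$ fixes the sign of $a_j$ under gradient flow is well known; see \citet{nurisso}. The exponential growth below resembles the link between factored parameters and Winnow \citep{amid}, and the $\operatorname{arsinh}$ potential appears in \citet{ghai}. \citet{marcotte} study the completeness of conservation laws through the span of gradient fields. Isolating a neuron at its kink comes from work on identifiability \citep{phuong}, and rescaling neurons by convex minimization appears in \citet{stock}.

\subsection{Notation, setting, and assumptions}\label{sec:notation}

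Examples $(x_t,y_t)$ satisfy $x_t\in\R^d$, $\|x_t\|\le1$, and $y_t\in\{-1,+1\}$. A sequence has \emph{margin} $\gamma\in(0,1]$ if some unit vector $\baru$ satisfies $y_t\langle\baru,x_t\rangle\ge\gamma$ for all $t$.

The activation is $\phi(r)=\max\{r,\alpha r\}$ with $\alpha\in(0,1]$, so $\alpha=1$ gives a linear network. Fix any value $\phi'(0)\in[\alpha,1]$. A network of depth $L\ge2$ has weights $W=(W_L,\ldots,W_1)$, with $W_k\in\R^{d_k\times d_{k-1}}$, $d_0=d$, and $d_L=1$. Its forward and backward passes are
\[
h_0=x,\quad z_k=W_kh_{k-1},\quad h_k=\phi(z_k);
\qquad
b_L=1,\quad b_k=\phi'(z_k)\odot W_{k+1}^\top b_{k+1}.
\]
The output is $f(W;x)=z_L$, and layer $k$ of $\nabla f(W;x)$ is $b_kh_{k-1}^\top$. Write $\|W\|^2=\sum_k\|W_k\|_F^2$, let $e_j$ be the coordinate vectors, and let $A^+$ be the pseudoinverse of $A$.

Given a loss $\ell$, put $\psi=-\ell'$. Online backpropagation is the recursion
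\[
W(t+1)=W(t)+U(t),\qquad U(t)=\eta_t\psi_ty_t\nabla f(W(t);x_t),\qquad \psi_t=\psi\big(y_tf(W(t);x_t)\big).
\]
Round $t$ is a \emph{mistake} if $y_tf(W(t);x_t)\le0$, and a \emph{strict} mistake if the inequality is strict. The next assumption is in force throughout.

\begin{assumption}\label{ass:loss}
$0\le\psi\le1$, $\psi(q)\ge1/2$ for $q\le0$, and $\mu:=\sup_q q\psi(q)\le1$.
\end{assumption}

This covers the hinge loss, the logistic loss, and the perceptron loss. The last has $\psi(q)=1$ for $q\le0$ and $\psi(q)=0$ otherwise, so it updates only on mistakes and has $\mu=0$.

Call $W(0)$ \emph{safe} if, for every $\gamma$, all sufficiently small constant step sizes give finitely many mistakes on every sequence of margin $\gamma$. Call it \emph{vulnerable} if there exist $\gamma,\bar\eta>0$ with the following property: for every schedule $\eta_t\in(0,\bar\eta]$ with $\sum_t\eta_t=\infty$, some sequence of margin $\gamma$ causes a strict mistake in all but finitely many rounds.

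For $1\le k<L$, define the imbalance of layer $k$ and of its $j$th neuron by
\[
\Delta_k(W)=W_{k+1}^\top W_{k+1}-W_kW_k^\top,\qquad \delta_{k,j}(W)=e_j^\top\Delta_k(W)e_j.
\]

\begin{assumption}\label{ass:gap}
One of the following holds at $W(0)$.
\begin{itemize}
\item[(a)] $L=2$, and $g:=\sum_j\max\{\delta_{1,j},0\}>0$.
\item[(b)] $\alpha=1$, and $g:=\lambda_{\max}(\Delta_1)-\sum_{k=2}^{L-1}\max\{-\lambda_{\min}(\Delta_k),0\}>0$.
\end{itemize}
\end{assumption}

Each condition defines a nonempty open cone, and so allows arbitrarily small weights. Appendix~\ref{app:gap} gives examples, and shows that some condition is needed at every depth.

\section{Results for two-layer networks and deep linear networks}\label{sec:pos}

In this section the step size is a constant $\eta$. The letters $c$ and $C$ denote positive constants that depend only on $L$, $\alpha$, $g$, and $R:=\|W(0)\|$, and that may change from line to line.

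\subsection{Mistake bounds}

\begin{theorem}\label{thm:pos}
Under Assumption~\ref{ass:gap}, let $\kappa=1+\ln(1+\mu/\gamma)$ and suppose
\[
\eta\le\frac{c\,\gamma^2}{(\gamma+\mu)\kappa^2}.
\]
Then on every sequence of margin $\gamma$, the number of mistakes is at most $2\sum_t\psi_t\le C\kappa/(\eta\gamma)$. In particular, $W(0)$ is safe.
\end{theorem}

\begin{corollary}\label{cor:pos}
Under Assumption~\ref{ass:gap}, a suitable constant step size gives the following mistake bounds.
\begin{itemize}
\item For the perceptron loss, $C/\gamma^2$.
\item For the hinge and logistic losses, $C\kappa^3/\gamma^3$. This improves to $C/\gamma^2$ when training starts at $\gamma^{-1/L}W(0)$.
\end{itemize}
If the examples are independent draws from a distribution of margin $\gamma$, the expected test errors of all the iterates sum to at most the mistake bound.
\end{corollary}

The order $1/\gamma^2$ is optimal. Indeed, every labeling of $\lfloor1/\gamma^2\rfloor$ orthonormal inputs has margin $\gamma$.

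\subsection{Alignment and norm growth}

The classical proof compares a lower bound on the norm of the weights with an upper bound. We do the same, measuring time and discretization error by
\[
s_t=\eta\psi_t\|W(t)\|^{L-2},\qquad S_t=\sum_{\tau<t}s_\tau,\qquad E_t=\sum_{\tau<t}\|U(\tau)\|^2.
\]

Since $\phi(r)=\phi'(r)r$, each hidden neuron satisfies $(W_{k+1}^\top b_{k+1})_j\,h_{k,j}=b_{k,j}z_{k,j}$. Consequently, if $U$ is a multiple of $\nabla f(W;x)$, then
\begin{equation}\label{eq:neuron}
\delta_{k,j}(W+U)=\delta_{k,j}(W)+\delta_{k,j}(U).
\end{equation}
If $\alpha=1$, then $W_{k+1}^\top b_{k+1}h_k^\top=b_kh_{k-1}^\top W_k^\top$, which gives the matrix identity
\begin{equation}\label{eq:matrix}
\Delta_k(W+U)=\Delta_k(W)+\Delta_k(U).
\end{equation}
So the imbalances move by at most $E_t$, both at the iterates and on the segments between them.

At depth two, \eqref{eq:neuron} keeps an output weight with $|a_j|>\|w_j\|$ from changing sign while the error is small. In a deep linear network, no single weight plays this role, and alignment provides the substitute.

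\begin{lemma}\label{lem:align}
Under Assumption~\ref{ass:gap}(b), there is a unit vector $v\in\R^{d_1}$, depending only on $W(0)$, such that whenever $E_t\le g/4$, the iterate $W=W(t)$ satisfies $\|W\|^2\ge g/4$ and
\[
W_L\cdots W_2\,v\ \ge\ c\,\|W\|^{L-2}\sqrt{g+\|W_1^\top v\|^2}.
\]
\end{lemma}

The last layer has rank one, so \eqref{eq:matrix} bounds the second singular values of $W_2,\ldots,W_L$. As $v$ passes forward, the gap $g$ ensures that each layer stretches it by more than this bound. Its image therefore keeps a definite overlap with the top singular vector of the next layer.

Each update now increases $v^\top W_1\baru$ at a rate at least proportional to its size, which yields the lower bound.

\begin{lemma}\label{lem:lower}
Under Assumption~\ref{ass:gap}, suppose $E_t\le g/4$ and $s_\tau\le1$ for $\tau<t$. Then $\|W(t)\|^2\ge\max\{g/4,\ c\exp(c\gamma S_t)\}$.
\end{lemma}

The upper bound holds because examples with a large positive output cause small updates.

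\begin{lemma}\label{lem:upper}
Under the hypotheses of Lemma~\ref{lem:lower}, if $\eta\le1$, then $\|W(t)\|^L\le C(1+\mu S_t)$.
\end{lemma}

The two lemmas bound $S_t$, and this in turn keeps $E_t$ small. Theorem~\ref{thm:pos} follows from one induction that carries both facts; see Appendix~\ref{app:pos}.

\section{Results for deep nonlinear networks}\label{sec:neg}

When $\alpha<1$, the identity \eqref{eq:matrix} is lost and only its diagonal \eqref{eq:neuron} remains. We examine the consequences in the following setting, which includes the hinge and logistic losses.

\begin{assumption}\label{ass:deep}
$\alpha<1$, $d>d_1\ge\cdots\ge d_{L-1}\ge3$, and $\psi$ is bounded below by a positive constant on some interval $[-q_0,q_0]$ with $q_0>0$.
\end{assumption}

\begin{theorem}\label{thm:neg}
Under Assumption~\ref{ass:deep}, the following hold for Lebesgue almost every $W(0)$.
\begin{itemize}
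\item If $L=2$, then $W(0)$ is safe when $\max_j\delta_{1,j}(W(0))>0$, and vulnerable otherwise.
\item If $L\ge3$, then $W(0)$ is vulnerable.
\end{itemize}
\end{theorem}

The adversary fixes a unit vector $\baru\in\ker W_1(0)$. It first steers the network into a bad region, and then holds it there.

\subsection{Traps}

The output and the vector $b_1$ depend only on $z_1$ and $W_2,\ldots,W_L$. Call $W$ a \emph{trap} if $W_1$ has full row rank, $W_1\baru=0$, and there are finitely many values of $z_1$ such that
\begin{itemize}
\item at each of them, the output and all hidden preactivations are nonzero; and
\item the convex hull of the resulting vectors $b_1$ contains a neighborhood of the origin.
\end{itemize}
In a trap, the output is monotone along no direction of the first hidden layer.

\begin{lemma}\label{lem:trap}
Every trap has an open neighborhood $\cN$ and a number $\bar\eta>0$ with the following property. For each $W\in\cN$ and each step size in $(0,\bar\eta]$, some example with $y\langle\baru,x\rangle\ge1/2$ causes a strict mistake and leaves the updated weights in $\cN$.
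\end{lemma}

The adversary uses inputs close to $\ker W_1$, so the upper layers barely move. A tiny perturbation of the input selects $b_1$, and it is chosen to cancel whatever the first layer has learned about $\baru$.

\subsection{Steering into a trap}

An input is \emph{smooth} for $W$ if no hidden preactivation vanishes on it. A \emph{move} is an integral curve of $\pm\nabla f(\cdot\,;x)$ over a compact time interval, where $x\perp\baru$ is fixed and stays smooth. Write $W\sim W'$ if finitely many moves lead from $W$ to $W'$. This is an equivalence relation. By \eqref{eq:neuron}, moves preserve the level set
\[
\cM=\big\{W:\ W_1\baru=0,\ \ \delta_{k,j}(W)=\delta_{k,j}(W(0))\text{ for all }k,j\big\}.
\]
Moves ignore separability, but they can be simulated at a small positive margin.

\begin{lemma}\label{lem:simulate}
Under Assumption~\ref{ass:deep}, let $W(0)\sim W^\star$, and let $\cN$ be a neighborhood of $W^\star$. There exist $\gamma,\bar\eta>0$ such that, for every schedule $\eta_t\in(0,\bar\eta]$ with $\sum_t\eta_t=\infty$, finitely many examples with $y\langle\baru,x\rangle\ge\gamma$ bring the iterates into $\cN$.
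\end{lemma}

Call $W$ \emph{regular} if $W_1\baru=0$, every $W_k$ has full row rank, and every hidden neuron $(k,j)$ has a \emph{witness}. A witness is an input $x\perp\baru$ at which $z_{k,j}$ is the only vanishing hidden preactivation and $b_{k,j}\ne0$.

\begin{lemma}\label{lem:control}
If $\alpha<1$ and $W\in\cM$ is regular, then $W\sim W'$ for all $W'\in\cM$ close enough to $W$.
\end{lemma}

The reason is that gradients on opposite sides of a neuron's kink agree in all higher layers. Their differences let the adversary gain control of the layers one at a time, from the bottom up.

\begin{lemma}\label{lem:path}
Under Assumption~\ref{ass:deep} with $L\ge3$, for almost every $W(0)$, a continuous path of regular points in $\cM$ joins $W(0)$ to a trap.
\end{lemma}

Depth enters here. View the squared weights as a flow, with the imbalances as prescribed supplies at the neurons. At depth two, a neuron with positive supply has only one outgoing edge, so that weight cannot vanish. At greater depth, the flow through any edge of $W_2$ can be rerouted, so its sign can be changed.

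\section{Summary and future directions}\label{sec:future}

The perceptron convergence theorem extends to backpropagation when conservation laws protect a monotone direction in the first hidden layer. They can do so for one nonlinear hidden layer and for any number of linear ones. With two nonlinear hidden layers, in the setting of Assumption~\ref{ass:deep}, they almost never do.

\paragraph{The critical margin.} Near a trap, margin $1/2$ suffices for the adversary. From a general initialization, Theorem~\ref{thm:neg} gives a positive margin but no estimate of it. How this margin scales with the width, under a standard random initialization, is open.

\paragraph{Other shapes and losses.} The impossibility proof does not cover expanding layers, or the perceptron loss, for which moves need not be reversible. For linear networks, Assumption~\ref{ass:gap}(b) is proved sufficient, and an exact description of the safe initializations is not given here.

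\begin{thebibliography}{99}
\bibitem[Amid and Warmuth(2020)]{amid} E.~Amid and M.~Warmuth. Winnowing with gradient descent. \emph{COLT}, 2020.
\bibitem[Arora et~al.(2018)]{arora} S.~Arora, N.~Cohen, and E.~Hazan. On the optimization of deep networks: Implicit acceleration by overparameterization. \emph{ICML}, 2018.
\bibitem[Brady et~al.(1989)]{brady} M.~Brady, R.~Raghavan, and J.~Slawny. Back propagation fails to separate where perceptrons succeed. \emph{IEEE Trans.\ Circuits and Systems}, 1989.
\bibitem[Brutzkus et~al.(2018)]{brutzkus} A.~Brutzkus, A.~Globerson, E.~Malach, and S.~Shalev-Shwartz. SGD learns over-parameterized networks that provably generalize on linearly separable data. \emph{ICLR}, 2018.
\bibitem[Cao and Gu(2019)]{caogu} Y.~Cao and Q.~Gu. Generalization bounds of stochastic gradient descent for wide and deep neural networks. \emph{NeurIPS}, 2019.
\bibitem[Daniely et~al.(2025)]{daniely} A.~Daniely, I.~Mehalel, and E.~Mossel. Online learning of neural networks. arXiv:2505.09167, 2025.
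\bibitem[Du et~al.(2018)]{du} S.~Du, W.~Hu, and J.~Lee. Algorithmic regularization in learning deep homogeneous models: Layers are automatically balanced. \emph{NeurIPS}, 2018.
\bibitem[Frei et~al.(2021)]{frei} S.~Frei, Y.~Cao, and Q.~Gu. Provable generalization of SGD-trained neural networks of any width in the presence of adversarial label noise. \emph{ICML}, 2021.
\bibitem[Ghai et~al.(2020)]{ghai} U.~Ghai, E.~Hazan, and Y.~Singer. Exponentiated gradient meets gradient descent. \emph{ALT}, 2020.
\bibitem[Gori and Maggini(1996)]{gori} M.~Gori and M.~Maggini. Optimal convergence of on-line backpropagation. \emph{IEEE Trans.\ Neural Networks}, 1996.
\bibitem[Ji and Telgarsky(2019)]{jt} Z.~Ji and M.~Telgarsky. Gradient descent aligns the layers of deep linear networks. \emph{ICLR}, 2019.
\bibitem[Lyu et~al.(2021)]{lyu} K.~Lyu, Z.~Li, R.~Wang, and S.~Arora. Gradient descent on two-layer nets: Margin maximization and simplicity bias. \emph{NeurIPS}, 2021.
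\bibitem[Marcotte et~al.(2023)]{marcotte} S.~Marcotte, R.~Gribonval, and G.~Peyr\'e. Abide by the law and follow the flow: Conservation laws for gradient flows. \emph{NeurIPS}, 2023.
\bibitem[Min et~al.(2023)]{min} H.~Min, R.~Vidal, and E.~Mallada. On the convergence of gradient flow on multi-layer linear models. \emph{ICML}, 2023.
\bibitem[Minsky and Papert(1969)]{minsky} M.~Minsky and S.~Papert. \emph{Perceptrons}. MIT Press, 1969.
\bibitem[Novikoff(1962)]{novikoff} A.~Novikoff. On convergence proofs on perceptrons. \emph{Symposium on the Mathematical Theory of Automata}, 1962.
\bibitem[Nurisso et~al.(2024)]{nurisso} M.~Nurisso, P.~Leroy, and F.~Vaccarino. Topological obstruction to the training of shallow ReLU neural networks. \emph{NeurIPS}, 2024.
\bibitem[Phuong and Lampert(2020)]{phuong} M.~Phuong and C.~Lampert. Functional vs.\ parametric equivalence of ReLU networks. \emph{ICLR}, 2020.
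\bibitem[Sontag and Sussmann(1991)]{sontag} E.~Sontag and H.~Sussmann. Back propagation separates where perceptrons do. \emph{Neural Networks}, 1991.
\bibitem[Stock et~al.(2019)]{stock} P.~Stock, B.~Graham, R.~Gribonval, and H.~J\'egou. Equi-normalization of neural networks. \emph{ICLR}, 2019.
\bibitem[Telgarsky(2023)]{telgarsky} M.~Telgarsky. Feature selection and low test error in shallow low-rotation ReLU networks. \emph{ICLR}, 2023.
\end{thebibliography}

\appendix

\section{Regarding Assumption~\ref{ass:gap}}\label{app:gap}

Condition (b) holds with $g=1$ when $W_1=0$ and $W_k=u_ku_{k-1}^\top$ for $k\ge2$, where the $u_k$ are unit vectors. By continuity and homogeneity, it holds on an open cone around this point. When $L=2$ and $d_1>d$, it holds almost everywhere: almost surely some $v\in\ker W_1^\top$ has $W_2v\ne0$, and then $v^\top\Delta_1v>0$.

The next lemma shows that the assumption cannot simply be dropped, even for linear networks.

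\begin{lemma}\label{lem:collapse}
Let $L\ge2$ and $\alpha\in(0,1]$. Suppose $W_L^\star=0$, the matrices $W_1^\star,\ldots,W_{L-1}^\star$ have full row rank, and $W_1^\star\baru=0$ for a unit vector $\baru$. From every $W$ near $W^\star$ with $W_L\ne0$, and for all step sizes in $(0,1/2]$, some sequence with $y_t\langle\baru,x_t\rangle\ge1/2$ causes a strict mistake in every round.
\end{lemma}

\begin{proof}
Write $W_{<L}$ for the first $L-1$ layers. Starting from $h_{L-1}=W_L^\top$, define $h_{k-1}=W_k^+\phi^{-1}(h_k)$ for $k=L-1,\ldots,1$. On a small ball around $W^\star$, there is a constant $K\ge1$ such that $\|h_0\|\le K\|W_L\|$, and such that the gradient of $f$ in $W_{<L}$ has norm at most $K\|W_L\|$ for all $\|x\|\le1$.

Let $\pi$ be the projection of $\baru$ onto $\ker W_1$, and present $(x,y)=(h_0-\frac34\pi,-1)$. As $W\to W^\star$, we have $x\to-\frac34\baru$. After shrinking the ball, therefore, $\|x\|\le1$ and $y\langle\baru,x\rangle\ge1/2$.

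This example has $yf(W;x)=-\|W_L\|^2<0$. The update multiplies $W_L$ by $1-\eta_t\psi_t\in[1/2,1)$, and moves $W_{<L}$ by at most $K\eta_t\psi_t\|W_L\|$. Hence $W_L$ stays nonzero, and $\|W_{<L}-W_{<L}^\star\|+K\|W_L\|$ does not increase. If this quantity starts small enough, the iterates never leave the ball.
\end{proof}

\section{Omitted proofs from Section~\ref{sec:pos}}\label{app:pos}

In both cases of Assumption~\ref{ass:gap}, $g\le R^2$. Also, for $\|x\|\le1$,
\begin{equation}\label{eq:basic}
\langle W,\nabla f(W;x)\rangle=Lf(W;x),\qquad
\|\nabla f(W;x)\|^2\le\sum_k\prod_{j\ne k}\|W_j\|_F^2\le\|W\|^{2L-2}.
\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:align}]
Let $v$ be a top unit eigenvector of $\Delta_1(W(0))$. Let $W$ be any point on the polygonal path through $W(0),\ldots,W(t)$, and put $E^{(k)}=\sum_{\tau<t}\|U_k(\tau)\|_F^2$. By \eqref{eq:matrix},
\[
\Delta_k(W)\succeq\Delta_k(W(0))-E^{(k)}I.
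\]
For $2\le k<L$, define
\[
\epsilon_k=\max\{-\lambda_{\min}(\Delta_k(W(0))),0\}+E^{(k)},\qquad D_k=\sum_{j=k}^{L-1}\epsilon_j,
\]
and set $D_L=0$. Then
\begin{equation}\label{eq:order}
W_kW_k^\top\preceq W_{k+1}^\top W_{k+1}+\epsilon_kI\qquad(2\le k<L).
\end{equation}
The matrix $W_L$ has rank at most one. By Weyl's inequality and downward induction, the second singular value of $W_k$, if it exists, is at most $\sqrt{D_k}$ for $k\ge2$. The definition of $g$ and the bound $E_t\le g/4$ also give
\begin{equation}\label{eq:gap}
D_2+\tfrac34g\le\lambda_{\max}(\Delta_1(W(0)))-E^{(1)}\le R^2.
\end{equation}

\emph{The sign.} Put $v_1=v$, and recursively $r_k=\|W_kv_{k-1}\|^2$ and $v_k=W_kv_{k-1}/\sqrt{r_k}$. By \eqref{eq:gap},
\begin{equation}\label{eq:r2}
r_2=v^\top\Delta_1(W)v+\|W_1^\top v\|^2\ge D_2+\tfrac34g+\|W_1^\top v\|^2.
\end{equation}
In particular $\|W\|^2\ge r_2\ge g/4$. Since $\|W_k^\top v_k\|\ge v_k^\top W_kv_{k-1}=\sqrt{r_k}$, inequality \eqref{eq:order} gives
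\begin{equation}\label{eq:rk}
r_{k+1}\ge\|W_k^\top v_k\|^2-\epsilon_k\ge r_k-\epsilon_k.
\end{equation}
Thus $r_k\ge D_k+\frac34g>0$ for $2\le k\le L$, and the recursion is well defined. It follows that $|W_L\cdots W_2v|=\prod_{k=2}^L\sqrt{r_k}$ never vanishes on the polygonal path. Choose the sign of $v$ so that $W_L\cdots W_2v>0$ at time $0$. The product is then positive along the whole path.

\emph{The size.} Fix $2\le k<L$ and let $\sigma=\|W_k\|_2$. Let $\omega$ be the squared inner product of $v_{k-1}$ with a top right singular vector of $W_k$. Then $r_k\le\omega\sigma^2+D_k$, so
\[
\|W_k^\top v_k\|^2=\frac{\|W_k^\top W_kv_{k-1}\|^2}{r_k}\ge\frac{\omega\sigma^4}{r_k}
\ge\sigma^2\Big(1-\frac{D_k}{r_k}\Big)\ge\frac{3g}{4R^2}\,\sigma^2.
\]
The last step uses $r_k\ge D_k+\frac34g$ and \eqref{eq:gap}. Combining this with \eqref{eq:rk}, $\epsilon_k\le R^2$, and $r_{k+1}\ge\frac34g$ gives $1+\sigma^2\le Cr_{k+1}$.

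By \eqref{eq:matrix}, both $\|\Delta_j(W)\|_2$ and $|\operatorname{tr}\Delta_j(W)|$ are at most $2R^2$ for all $j$. Since $W_L$ is a row, every layer satisfies
\[
\|W_j\|_F^2\le\|W_L\|_2^2+2LR^2\le\sigma^2+4LR^2.
\]
Hence $r_{k+1}\ge c\|W\|^2$. Multiplying these $L-2$ bounds with \eqref{eq:r2} and taking square roots proves the lemma.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:lower}]
We start with a scalar fact. Let $a>0$ and $\rho(\xi)=\sqrt{a+\xi^2}$. Suppose $\xi_{\tau+1}-\xi_\tau\ge\beta_\tau\rho(\xi_\tau)$ for $\tau<t$, where $\beta_\tau\in[0,1]$. Then
\begin{equation}\label{eq:scalar}
a\exp\Big(\tfrac12\sum_{\tau<t}\beta_\tau\Big)\le4\rho(\xi_0)\rho(\xi_t)\le2\big(2a+\xi_0^2+\xi_t^2\big).
\end{equation}
Indeed, $\Theta(\xi)=\operatorname{arsinh}(\xi/\sqrt a)$ has derivative $1/\rho$, and $\rho$ is $1$-Lipschitz. So step $\tau$ increases $\Theta$ by at least $\beta_\tau/(1+\beta_\tau)\ge\beta_\tau/2$. It remains to note that $\exp|\Theta|\le2\cosh\Theta=2\rho/\sqrt a$.

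\emph{Case (b).} Let $\xi_\tau=v^\top W_1(\tau)\baru$. Lemma~\ref{lem:align}, with $c\le1$, gives
\[
\xi_{\tau+1}-\xi_\tau=\eta\psi_\tau\,\big(W_L(\tau)\cdots W_2(\tau)v\big)\,y_\tau\langle\baru,x_\tau\rangle
\ge c\gamma s_\tau\sqrt{g+\xi_\tau^2}.
\]
By \eqref{eq:scalar}, $g\exp(c\gamma S_t/2)\le2(2g+R^2+\|W(t)\|^2)$. Since $\|W(t)\|^2\ge g/4$, the right side is at most $C\|W(t)\|^2$.

\emph{Case (a).} Let $a_j$ be entry $j$ of $W_2$, let $w_j^\top$ be row $j$ of $W_1$, and put $\delta_j=\delta_{1,j}(W(0))$. Let $J$ be the set of indices with
\[
\delta_j>0\qquad\text{and}\qquad\sum_{\tau<t}\|U_1(\tau)^\top e_j\|^2\le\delta_j/2.
\]
The positive $\delta_j$ with $j\notin J$ sum to at most $2E_t\le g/2$, so $\sum_{j\in J}\delta_j\ge g/2$. For $j\in J$, identity \eqref{eq:neuron} gives $a_j^2\ge\delta_j/2+\|w_j\|^2$ along the polygonal path up to time $t$. Hence $a_j$ keeps its sign, and $\|W(t)\|^2\ge g/4$.

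For $j\in J$, the sequence $\xi_\tau=\operatorname{sgn}(a_j)\langle w_j(\tau),\baru\rangle$ therefore satisfies
\[
\xi_{\tau+1}-\xi_\tau\ge\eta\psi_\tau\alpha\gamma|a_j(\tau)|\ge\frac{\alpha\gamma s_\tau}{\sqrt2}\sqrt{\delta_j+\xi_\tau^2}.
\]
Apply \eqref{eq:scalar} with $a=\delta_j$ and sum over $J$ to get
\[
\frac g2\exp\Big(\frac{\alpha\gamma S_t}{2\sqrt2}\Big)\le2\big(2g+R^2+\|W(t)\|^2\big)\le C\|W(t)\|^2.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:upper}]
For $\tau\le t$, let $N_\tau=\|W(\tau)\|^2+g/4-E_\tau$. By Lemma~\ref{lem:lower}, $g/4\le\|W(\tau)\|^2\le N_\tau\le2\|W(\tau)\|^2$. By \eqref{eq:basic}, for $\tau<t$,
\[
N_{\tau+1}-N_\tau=2L\eta\psi_\tau y_\tau f(W(\tau);x_\tau)\le2L\mu\eta\psi_\tau\le2L.
\]
The mean value theorem now gives
\[
N_{\tau+1}^{L/2}-N_\tau^{L/2}\le L^2(N_\tau+2L)^{L/2-1}\mu\eta\psi_\tau\le C\mu s_\tau.
\]
Summing over $\tau<t$ proves the claim.
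\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:pos}]
Take the constant in the step size to be at most $1$, so that $\eta\le1$. We show by induction on $t$ that $E_t\le g/4$ and that $s_\tau\le1$ for $\tau<t$. This is trivial at $t=0$.

Suppose it holds at $t$. Lemmas~\ref{lem:lower} and~\ref{lem:upper} give $\exp(c\gamma S_t)\le C(1+\mu S_t)$. With $u=c\gamma S_t$, it follows that
\[
\exp(u)\le C(1+\mu/\gamma)(1+u)\le2C(1+\mu/\gamma)\exp(u/2).
\]
Thus $u\le C\kappa$. Applying Lemma~\ref{lem:upper} at each $\tau\le t$, we obtain
\begin{equation}\label{eq:bounds}
S_t\le\frac{C\kappa}{\gamma},\qquad\max_{\tau\le t}\|W(\tau)\|^L\le\frac{C\kappa(\gamma+\mu)}{\gamma},
\end{equation}
with constants independent of $t$ and $\eta$. If the constant in the step size is small enough, then $s_t\le(4\eta/g)\|W(t)\|^L\le1$, and by \eqref{eq:basic},
\[
E_{t+1}\le\eta\,S_{t+1}\max_{\tau\le t}\|W(\tau)\|^L\le\frac{C\eta\kappa^2(\gamma+\mu)}{\gamma^2}\le\frac g4.
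\]
This closes the induction, so \eqref{eq:bounds} holds for all $t$. Since $s_t\ge\eta\psi_t(g/4)^{L/2-1}$, we get $\sum_t\psi_t\le C\kappa/(\eta\gamma)$. Finally, every mistake has $\psi_t\ge1/2$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:pos}]
For the bounds from $W(0)$, use the largest step size allowed in Theorem~\ref{thm:pos}.

If training starts at $\gamma^{-1/L}W(0)$, multiply all iterates by $\gamma^{1/L}$. By homogeneity, the result is a run from $W(0)$ with step size $\eta\gamma^{2/L-1}$ and with $\psi(q)$ replaced by $\psi(q/\gamma)$. This replaces $\mu$ by $\gamma\mu\le\gamma$, so Theorem~\ref{thm:pos} gives $C/\gamma^2$ mistakes for a suitable $\eta$.

For independent examples, the probability of a mistake in round $t$ is the expected test error of $W(t)$.
\end{proof}

\section{Omitted proofs from Section~\ref{sec:neg}}\label{app:neg}

\begin{proof}[Proof of Lemma~\ref{lem:trap}]
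Let $W^\star$ be a trap, with associated values $z^{(1)},\ldots,z^{(n)}$ of $z_1$. Write $b^{(i)}$ for the vector $b_1$ at $z^{(i)}$, as a function of the upper layers. By continuity, there are an open neighborhood $\cU$ of $(W_L^\star,\ldots,W_2^\star)$ and constants $\beta,B>0$ such that throughout $\cU$:
\begin{itemize}
\item the output and hidden preactivations at each $z^{(i)}$ are nonzero, and $\|b^{(i)}\|\le B$;
\item for every $\xi\in\R^{d_1}$, some $i$ satisfies $\langle b^{(i)},\xi\rangle\le-\beta\|\xi\|$.
\end{itemize}
Let $2\sigma>0$ be the smallest singular value of $W_1^\star$, and define the open set
\[
\cN=\big\{W:\ (W_L,\ldots,W_2)\in\cU,\ \ W_1W_1^\top\succ\sigma^2I,\ \ \|W_1\baru\|<\sigma/10\big\}.
\]
Choose $\bar\eta>0$ with $\bar\eta\,(B+B^2/(2\beta))<\sigma/10$.

Given $W\in\cN$ and $\eta\le\bar\eta$, let $\xi=W_1\baru$. Let $\pi=\baru-W_1^+\xi$ be the projection of $\baru$ onto $\ker W_1$. Since $\|W_1^+\xi\|<1/10$, we have $\langle\baru,\pi\rangle=\|\pi\|^2\in[0.99,1]$. Pick $i$ as above for this $\xi$, and write $b=b^{(i)}$. Let $y$ be opposite in sign to the output at $z^{(i)}$, and set
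\[
x=\tfrac34y\pi+\epsilon W_1^+z^{(i)}.
\]
For small $\epsilon>0$, we have $\|x\|\le1$ and $y\langle\baru,x\rangle\ge1/2$. Also $W_1x=\epsilon z^{(i)}$, so the example is a strict mistake and has $b_1=b$.

Up to an error $O(\epsilon)$, the update fixes the upper layers and replaces $W_1$ by $W_1+\theta b\pi^\top$, for some $\theta\in[0,\eta]$. We claim that the latter point lies in $\cN$ for every such $\theta$. These points form a compact set, so the claim proves the lemma once $\epsilon$ is small.

Since $W_1\pi=0$, the matrix $W_1W_1^\top$ increases by $\theta^2\|\pi\|^2bb^\top\succeq0$. The vector $\xi$ becomes $\xi+\theta'b$, where $\theta'=\theta\|\pi\|^2\le\eta$, and
\[
\|\xi+\theta'b\|^2\le\|\xi\|^2-2\theta'\beta\|\xi\|+\theta'^2B^2.
\]
If $\|\xi\|\ge\eta B^2/(2\beta)$, its norm does not increase. Otherwise its new norm is at most $\eta B^2/(2\beta)+\eta B<\sigma/10$. This proves the claim.
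\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:simulate}]
Both $f$ and $\nabla f$ are positively homogeneous in $x$. By shrinking the input of each move and lengthening its duration, we may assume that $\|x\|\le1/2$ and $|f|\le q_0/2$ along every move.

Consider a move that follows $y\nabla f(\cdot\,;x)$ for time $T$. For $\gamma\le1/2$, present the example $(x+\gamma y\baru,\,y)$ repeatedly, until the sum of $\eta_t\psi_t$ over these rounds reaches $T$. This example has norm at most $1$ and margin $\gamma$.

The updates are Euler steps, of length at most $\bar\eta$, for the field $y\nabla f(\cdot\,;x+\gamma y\baru)$. Near the move and for small $\gamma$, the activation pattern is constant, so this field is polynomial in $(W,\gamma)$. There we also have $|f|\le q_0$, so $\psi_t$ is bounded below and the sum reaches $T$ after finitely many rounds. The usual Gr\"onwall estimate for Euler's method bounds the distance from the move by $K(\epsilon+\gamma+\bar\eta)$, provided this quantity is small. Here $\epsilon$ is the error at the start of the move, and $K$ depends only on the move.

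Applying this estimate to the finitely many moves in turn gives a final error $O(\gamma+\bar\eta)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:control}]
Work in the space of weights whose first layer annihilates $\baru$, with inputs in $\baru^\perp$. The differentials of the $\delta_{k,j}$ at $W$ are linearly independent. Indeed, in a nontrivial combination, the lowest layer that occurs receives a nonzero contribution, because no row of any $W_k$ is zero. So $\cM$ is a manifold near $W$, with tangent space
\[
T=\big\{Z:\ Z_1\baru=0,\ \ \langle Z_{k+1}e_j,W_{k+1}e_j\rangle=\langle Z_k^\top e_j,W_k^\top e_j\rangle\text{ for all }k,j\big\}.
\]
Let $P\subseteq T$ be the span of $\nabla f(W;x)$ over smooth $x\perp\baru$. Let $T_k$ consist of the elements of $T$ that vanish in all layers above $k$. We show $T_k\subseteq P$ by induction, starting from $T_0=\{0\}$.

Each $W_k$ is surjective and $\phi$ is a homeomorphism. Hence, for $k\ge1$, the maps $x\mapsto z_k$ and $x\mapsto h_k$ from $\baru^\perp$ are open and surjective.

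Let $k<L$, and take a witness for neuron $(k,j)$. All nearby inputs with $z_{k,j}=0$ are also witnesses. By openness, their vectors $h_{k-1}$ span the hyperplane orthogonal to row $j$ of $W_k$. For $k=1$, this hyperplane is taken inside $\baru^\perp$.

Again by openness, each witness is a limit of smooth inputs with $z_{k,j}>0$, and of smooth inputs with $z_{k,j}<0$. The difference of the two limiting gradients lies in $P$. It vanishes in the layers above $k$, and its $k$th layer is
\[
(1-\alpha)\,(W_{k+1}^\top b_{k+1})_j\ e_jh_{k-1}^\top,
\]
where the scalar factor is nonzero.

Now let $Z\in T_k$. Each row of $Z_k$ is orthogonal to the corresponding row of $W_k$. So a combination of the differences above agrees with $Z$ in layer $k$, and subtracting it leaves an element of $T_{k-1}\subseteq P$. This proves $T_k\subseteq P$ for $k<L$. For $k=L$, the last layer of $\nabla f$ is $h_{L-1}^\top$, which ranges over a nonempty open set as $x$ ranges over smooth inputs. The same subtraction then gives $T=T_L\subseteq P$.

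Choose smooth inputs $x^{(1)},\ldots,x^{(m)}$ whose gradients form a basis of $T$. They remain smooth near $W$. Following their gradient fields in succession, for small signed times $t_1,\ldots,t_m$, defines a smooth map into $\cM$ whose derivative at $0$ is an isomorphism onto $T$. The inverse function theorem completes the proof.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:path}]
Let $W^V$ denote $W(0)$ with its second layer replaced by $V\in\R^{d_2\times d_1}$. We construct a path of matrices $V$, and then rescale the neurons to place the path in $\cM$. We use twice the standard fact that a connected open set stays path-connected after finitely many subspaces of codimension at least two are removed.

\emph{Step 1: generic conditions.} A \emph{pattern} is a tuple $\Lambda=(\Lambda_2,\ldots,\Lambda_{L-1})$ of diagonal matrices with diagonal entries in $\{\alpha,1\}$. For $2\le k<L$, put
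\[
n_{k,j}(\Lambda)=\big(e_j^\top W_k\Lambda_{k-1}\cdots W_3\Lambda_2\big)^\top,\qquad
b_k(\Lambda)=\Lambda_kW_{k+1}^\top\cdots\Lambda_{L-1}W_L^\top,
\]
with $n_{2,j}=e_j$. For every input, some pattern satisfies $z_{k,j}=\langle n_{k,j}(\Lambda),z_2\rangle$ for all $2\le k<L$ and all $j$. For almost every $W(0)$:
\begin{enumerate}
\item every $W_k$ has full row rank and no zero entry;
\item for each pattern, the vectors $n_{k,j}(\Lambda)$ of any two distinct neurons are linearly independent;
\item no $b_k(\Lambda)$ has a zero entry;
\item $b_2(\Lambda)$ and $b_2(\Lambda')$ are linearly independent whenever $\Lambda_2$ and $\Lambda_2'$ are not proportional.
\end{enumerate}
These amount to finitely many conditions, each failing on an algebraic set, so it suffices to satisfy each one somewhere. This is clear for (1). For (3) and (4), take all weights equal to $1$; then $b_k(\Lambda)$ is a positive multiple of $\Lambda_k\one$. For (2), two neurons in the same layer give two rows of a matrix of full row rank. For neurons in layers $k<k'$, varying the incoming weights of the higher neuron leaves the lower vector fixed, and moves the higher vector through a space of dimension $d_{k'-1}\ge3$.

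\emph{Step 2: regularity.} Let $\cB$ be the set of matrices $V$ with at least one of the following properties:
\begin{itemize}
\item two entries of $V$ are zero;
\item some $V^\top n_{k,j}(\Lambda)$ is a multiple of a coordinate vector;
\item some column of $V$ is orthogonal to two linearly independent vectors $b_2(\Lambda)$, $b_2(\Lambda')$.
\end{itemize}
Since $d_1\ge3$, this is a finite union of subspaces of codimension at least two. It depends only on $W_3,\ldots,W_L$, so $W_2(0)\notin\cB$ almost surely. We claim that $W^V$ is regular whenever $V\notin\cB$ has full row rank.

The map $x\mapsto h_1$ is surjective, so we may look for witnesses in terms of $h=h_1\in\R^{d_1}$. For a fixed pattern, each hidden neuron vanishes on the kernel of one of the linear forms $\langle e_j,h\rangle$ or $\langle V^\top n_{k,j}(\Lambda),h\rangle$. These forms are pairwise independent, by (2), the injectivity of $V^\top$, and $V\notin\cB$. So the points where two hidden preactivations vanish lie in a finite union $\Sigma$ of subspaces of codimension two.

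The complement of $\Sigma$ is dense and path-connected. Each preactivation is continuous and takes both signs, so it vanishes somewhere outside $\Sigma$. For a neuron in layer $k\ge2$, such a point is a witness by (3).

For neuron $(1,j)$, the image under $V$ of the hyperplane $e_j^\perp$ has dimension at least $d_2-1\ge2$. It therefore contains a nonzero vector whose entries sum to zero. Perturbing a preimage, we find $h\in e_j^\perp\setminus\Sigma$ such that $Vh$ has entries of both signs. The point $-h$ also lies in $e_j^\perp\setminus\Sigma$, and the matrices $\Lambda_2$ at $h$ and $-h$ are not proportional. By (4), the two vectors $b_2$ are independent, so one of them is not orthogonal to $Ve_j$. The corresponding point is a witness, and the claim follows.

\emph{Step 3: a trap.} Let $\zeta$ be the value of $z_2$ at a witness for neuron $(2,1)$ of $W(0)$. Near $\zeta$, the vector $b_2$ takes two values $p^+$ and $p^-$, according to the sign of the first coordinate of $z_2$. They are independent by (4), so some $r\in\R^{d_2}$ satisfies $\langle p^\pm,r\rangle=\pm1$. Since $p^+-p^-$ is a multiple of $e_1$, we have $r_1\ne0$. For $\epsilon>0$, set
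\[
V_\epsilon=\epsilon\,\zeta e_1^\top+r\one^\top.
\]

Consider the sign vector $(+,-,\ldots,-)$ of length $d_1$, and the $d_1-1$ sign vectors obtained from it by changing one minus to a plus. Since $d_1\ge3$, each contains both signs, so each is the sign vector of some $h$ with $\one^\top h=0$. For such an $h$, the vector $V_\epsilon h$ is a positive multiple of $\zeta$. As $r_1\ne0$, small perturbations of $h$ reach both sides of the kink at $\zeta$ without changing any other sign. At the perturbed points,
\[
b_1=\Lambda_1V_\epsilon^\top p^\pm=\Lambda_1\big(\pm\one+\epsilon\langle\zeta,p^\pm\rangle e_1\big),
\]
where $\Lambda_1$ is the diagonal matrix of slopes for the chosen sign vector.

The $d_1$ vectors $\Lambda_1\one$ are $w=(1,\alpha,\ldots,\alpha)$ and $w+(1-\alpha)e_j$ for $j\ge2$, which form a basis. For small $\epsilon$, the $2d_1$ vectors $b_1$ are therefore nonzero, and their convex hull contains a neighborhood of the origin. Since $b_1$ is the gradient of the output in $z_1$, a further small perturbation of the points makes all outputs nonzero.

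These properties persist for all $V$ near $V_\epsilon$, so $W^V$ is a trap for all such $V$. If $d_2<d_1$, the matrices of full row rank form a dense connected open set. If $d_2=d_1$, they form two components. In that case $V_\epsilon$ is singular, since its rank is at most two, so it lies in the closure of both components. In either case, there is a path of full-row-rank matrices outside $\cB$ from $W_2(0)$ to some $V$ for which $W^V$ is a trap.

\emph{Step 4: rescaling into $\cM$.} Assign a real number $\nu_i$ to each hidden neuron $i$, and zero to the inputs and the output. For an edge $\varepsilon$ from $j$ to $i$, let $\partial_\varepsilon\nu=\nu_i-\nu_j$. Multiplying the weight of each edge by $\exp(\partial_\varepsilon\nu)$ multiplies each $z_k$ and each $b_k$ by a positive diagonal matrix, and leaves the output unchanged. It thus preserves regularity and traps.

Let $\delta$ be the vector of neuron imbalances of $W(0)$. Differentiation shows that the rescaling of $W^V$ by $\nu$ lies in $\cM$ exactly when $\nu$ is a critical point of
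\[
F_V(\nu)=\sum_\varepsilon(W^V_\varepsilon)^2\exp(2\partial_\varepsilon\nu)+2\langle\delta,\nu\rangle.
\]

Suppose $V$ has at most one zero entry. We construct numbers $m_\varepsilon\ge0$, positive exactly on the support of $W^V$, whose outflow minus inflow at each hidden neuron is given by $\delta$. Start with $m_\varepsilon=W(0)_\varepsilon^2$. If $V_{ij}=0$, remove the amount on the edge from $(1,j)$ to $(2,i)$. Add this amount along a path from an input to $(2,i)$ that avoids $(1,j)$, and along a path from $(1,j)$ to the output that avoids $(2,i)$. Both paths exist because $L\ge3$ and $d_1,d_2\ge2$. No imbalance changes.

Summation by parts gives $\langle\delta,\nu\rangle=-\sum_\varepsilon m_\varepsilon\partial_\varepsilon\nu$, and hence
\[
F_V(\nu)=\sum_{\varepsilon:\,W^V_\varepsilon\ne0}\Big[(W^V_\varepsilon)^2\exp(2\partial_\varepsilon\nu)-2m_\varepsilon\partial_\varepsilon\nu\Big].
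\]
Each summand is a coercive function of $\partial_\varepsilon\nu$ with positive second derivative. The numbers $\partial_\varepsilon\nu$ in this sum determine $\nu$, since every hidden neuron is joined to an input by nonzero weights. So $F_V$ has a unique critical point, with positive definite Hessian. By the implicit function theorem, this point depends continuously on $V$. It is $\nu=0$ when $V=W_2(0)$. Rescaling the path from Step 3 therefore gives the required path in $\cM$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:neg}]
By Lemma~\ref{lem:control}, the equivalence class is locally constant along any continuous path of regular points in $\cM$. The endpoints of such a path are therefore equivalent.

Let $L\ge3$. Lemma~\ref{lem:path} gives a trap $W^\star\sim W(0)$. Take its neighborhood $\cN$ from Lemma~\ref{lem:trap}, and then take $\gamma\le1/2$ from Lemma~\ref{lem:simulate}. Let $\bar\eta$ be the smaller of the two step size bounds. For any admissible schedule, finitely many examples of margin $\gamma$ bring the iterates into $\cN$. Repeated use of Lemma~\ref{lem:trap} then causes a strict mistake in every later round. All examples are separated by the same $\baru$, so $W(0)$ is vulnerable.

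Let $L=2$, and write $\delta_j=\delta_{1,j}(W(0))$. If some $\delta_j>0$, then Theorem~\ref{thm:pos} applies. Otherwise, outside a null set, every $\delta_j$ is negative, every output weight $a_j$ is nonzero, and $W_1$ has full row rank. Consider the path
\[
a_j(\theta)=\theta a_j,\qquad w_j(\theta)=\sqrt{\theta^2a_j^2-\delta_j}\ \frac{w_j}{\|w_j\|},\qquad\theta\in[0,1].
\]
It lies in $\cM$ and equals $W(0)$ at $\theta=1$. It is regular for $\theta>0$, because $z_1$ can take any value and no output weight is zero. At $\theta=0$, it satisfies the hypotheses of Lemma~\ref{lem:collapse}. So $W(0)$ is equivalent to a point of the open set where that lemma applies. Lemma~\ref{lem:simulate} brings the iterates into this set, and Lemma~\ref{lem:collapse} then shows that $W(0)$ is vulnerable.
\end{proof}

\end{document}
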